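# Model Prediction in Multi-source Multi-target Domain Adaptation Takes $\widetilde\Theta(N/\epsilon)$ Trained Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that many target domains each need a model trained on their own mixture of the same $N$ sources. How many of these models must be trained before the others can be predicted to excess risk $\epsilon$? The known guarantee requires strong convexity and $\epsilon^{-\Theta(N)}$ models. We show that the answer is $\widetilde\Theta(N/\epsilon)$, for $\epsilon$ not exponentially small in $N$, once a predicted model may combine the outputs of trained ones. The upper bound covers the standard classification and regression losses and assumes nothing about the hypothesis class, the training algorithm or the sources. Our basic merging rule uses no data and matches the average risk of retraining up to $\widetilde O(N/n)$ from $n$ models. With validation data, the same rate holds for the positive part of the excess risk, so gains on some targets cannot conceal losses on others. The lower bound holds even for adaptive procedures with labeled data. For an adversarial sequence of $T$ targets, of which a fraction $p$ are trained, we obtain regret $\widetilde O(\sqrt{NT/p})$, which is nearly optimal among rules that use no data.

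## 1 Introduction

In multi-source domain adaptation, a learner has data from distributions $\mathcal D_1,\dots,\mathcal D_N$ and serves a target by training on a mixture of them. For weights $\alpha$ in the simplex $\Delta^N$, the risk of a model $h$ is
$$\mathcal L_\alpha(h)=\sum_{j=1}^N\alpha(j)\,\mathbb E_{(x,y)\sim\mathcal D_j}\,\ell(h(x),y).$$
With $M$ targets there are $M$ weight vectors, and hence $M$ weighted empirical risk minimization (ERM) problems. Deng, Kuzborskij and Mahdavi [1] named this *co-component ERM* and proposed to solve only $n$ of the problems and predict the remaining solutions.

For smooth, strongly convex objectives they showed that the minimizer is Lipschitz in $\alpha$, and they learned it with squared error of order $n^{-2/(2+N)}$. Prediction therefore pays off when $M$ exceeds roughly $(1/\epsilon)^{N/2}$. They asked for upper and lower complexity bounds, and for structure that would lower this threshold.

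Exponential dependence on $N$ is common in this area. It arises when one covers the simplex [2] and, in the worst case, when one covers the Pareto front [3]. Basis expansions [4] avoid it if a small basis approximates the solution path. The distribution-weighted rule of [5] needs only $N$ models, but assumes a common labeling function and known source densities. Omniprediction [6, 7, 8] offers a general route to one predictor that can be post-processed for many objectives. Its standard algorithms use labeled data and $\epsilon^{-2}$ or more adaptive calls to a learner on specially constructed problems.

We keep the protocol of [1], in which the library consists of models trained for random targets. What changes is the output. We ask for a predictor whose *risk* matches that of the retrained model, and allow it to be a randomized, input-dependent function of the library's predictions. It need not belong to the hypothesis class.

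The useful structure is then the linearity of $\mathcal L_\alpha$ in $\alpha$. At a fixed input $x$, the map $\alpha\mapsto h_\alpha(x)$ may be impossible to learn. But the average risk depends on it only through its correlations with the coordinates of $\alpha$. Matching these correlations is a multiaccuracy problem [9] in the variable $\alpha$. Estimating them has error of order $n^{-1/2}$. Our main observation is that only the bias of the match matters, and that this bias can be made $\widetilde O(1/n)$ in every coordinate, for an arbitrary map.

**Our contributions.**

- In Section 2 we give a polynomial-time, data-free merging rule whose expected risk is within $O\big(\frac Nn\log^2\frac nN\big)$ of retraining, for $n\ge2N$ (Theorem 1).
- In Section 3.1 we make the expected *positive part* of the excess risk $O(\epsilon)$ with $\widetilde O(N/\epsilon)$ models, in time polynomial in $N$ and quasi-polynomial in $1/\epsilon$. For any fixed $c>0$, the time is fully polynomial with $\widetilde O(N/\epsilon^{1+c})$ models (Theorem 2).
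- We prove that $\Omega(N/\epsilon)$ models are necessary, however they are chosen and combined (Theorem 3). Measured in ERM solves, prediction therefore begins to pay at $M=\widetilde\Theta(N/\epsilon)$.
- In Section 3.2 we treat the label-efficient online protocol of [1] and replace its regret $\widetilde O(T^{N/(N+1)})+O((1-p)T)$ by an excess-risk regret of $\widetilde O(\sqrt{NT/p})$ (Theorem 4).

**Notation.** Predictions lie in a finite set $\mathcal A$, and $\Delta(\mathcal A)$ is the set of distributions on it. Real-valued outputs are first rounded to a grid. The loss is $\ell:\mathcal A\times\mathcal Y\to[0,1]$. The risk of a randomized predictor includes the expectation over its internal randomness. We write $u_+=\max\{u,0\}$, $B\setminus z$ for $B\setminus\{z\}$, and $\|\cdot\|_\infty$ for the largest absolute entry of a matrix. A *$q$-sample* of a set keeps each element independently with probability $q$. Binary relative entropy is denoted by $\mathrm{kl}$.

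## 2 Model Prediction via Iterated Randomized Rounding

A *task* is a pair $z=(\alpha,h)$, where $h:\mathcal X\to\mathcal A$ is the model that training on $\alpha$ produces. We are given a library $z_1,\dots,z_n$ and the weights $\alpha_0$ of a target task $z_0$, but not its model $h_0$.

We assume only that $z_0,\dots,z_n$ are **exchangeable**. This covers i.i.d. weights, as in [1], and sampling without replacement from $M$ fixed targets. Training may be approximate, randomized or nonconvex. Tasks with different indices are treated as distinct.

**Assumption 1.** There are maps $\phi:\mathcal A\to\mathbb R^D$ and $\psi:\mathcal Y\to\mathbb R^D$ and a number $\Lambda\ge1$ such that, for all $a,a',y$,
$$\ell(a,y)-\ell(a',y)=\langle\psi(y),\phi(a)-\phi(a')\rangle,\qquad\|\phi(a)-\phi(a')\|_1\le1,\qquad\|\psi(y)\|_1\le\Lambda .$$

| Loss | $\phi(a)$ | $\psi(y)$ | $\Lambda$ |
|---|---|---|---|
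| 0–1 loss, any number of classes | $e_a/2$ | $-2e_y$ | $2$ |
| Squared loss on $[0,1]$ | $(a,a^2)/2$ | $(-4y,2)$ | $6$ |
| Brier loss $\frac12\lVert a-e_y\rVert_2^2$ | $(a,\lVert a\rVert_2^2)/3$ | $(-3e_y,3/2)$ | $9/2$ |
| Any loss with $K$ labels | $\ell(a,\cdot)/K$ | $Ke_y$ | $K$ |

All losses that are 1-Lipschitz in $a\in2^{-L}\mathbb Z\cap[0,1]$ satisfy the assumption with one common $\phi$ and $\Lambda=(2L+1)(1+L/2)$. To see this, expand $\ell(\cdot,y)$ in the function $a$ and $L$ levels of dyadic hat functions of height one. At each level at most one hat is nonzero at any point, and the absolute coefficients sum to at most $1/2$.

**The rounding step.** Extend $\phi$ linearly to $\Delta(\mathcal A)$. Take triples $(\alpha_i,g_i,a_i)\in\Delta^N\times\mathcal A\times\mathcal A$ for $i=0,\dots,m$. We call $g_i$ a *guess* and $a_i$ a *label*. For $\pi\in\Delta(\mathcal A)^{m+1}$ define
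$$\mathbf b(\pi)=\sum_{i=0}^m\alpha_i\big(\phi(\pi_i)-\phi(g_i)\big)^\top\in\mathbb R^{N\times D}.$$
Given a shift $\xi$, partition $\mathbb R^{N\times D}$ into half-open cubes of side 2 with corners in $\xi+2\mathbb Z^{N\times D}$. Let $Q$ be the closure of the cube that contains $\mathbf b(\delta_{a_0},\dots,\delta_{a_m})$, and set
$$\pi=\arg\min\big\{\|\pi'\|_2^2:\ \pi'\in\Delta(\mathcal A)^{m+1},\ \mathbf b(\pi')\in Q\big\}.\tag{1}$$
The point masses $\delta_{a_i}$ are feasible, so this convex quadratic program has a unique solution. The solution depends on the labels only through $Q$.

Random grids are a familiar source of stability, for example in replicable learning [10]. A single rounding, with the best side length, gives only an $n^{-1/2}$ rate. We obtain the fast rate by iterating it on both guesses and labels.

> **Algorithm 1: Merge**
>
> **Input:** a set $S$ of tasks, weights $\alpha_0$, an input $x$, a number of stages $R$.
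>
> 1. Shuffle $S$ uniformly and form disjoint batches $I_1,\dots,I_R$ of size $m=\lfloor|S|/R\rfloor$, possibly zero.
> 2. Set all guesses $g_i$, including $g_0$, to one fixed element of $\mathcal A$. Set $a_i=h_i(x)$ for $i\ne0$.
> 3. For $r=1,\dots,R$:
>    - Draw $\xi_r$ uniformly from $[0,2)^{N\times D}$.
>    - Define $F_r(\alpha,g,a,u)$ as follows. Solve (1) with shift $\xi_r$, with $(\alpha,g,a)$ in position 0 and the current triples of $I_r$ in the other positions. Return the $u$-quantile of $\pi_0$ in a fixed ordering of $\mathcal A$.
>    - For each $i\in\{0\}\cup I_{r+1}\cup\dots\cup I_R$, draw $u_{i,r}$ uniformly from $(0,1)$ and update
>    $$(g_i,a_i)\leftarrow\big(F_r(\alpha_i,g_i,g_i,u_{i,r}),\ F_r(\alpha_i,g_i,a_i,u_{i,r})\big).$$
>    For $i=0$, compute only the first component.
>
> **Output:** $g_{S,\alpha_0}(x):=g_0$.

One prediction costs $|S|$ model evaluations and at most $2R(|S|+1)$ quadratic programs of polynomial size.

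### 2.1 Risk Analysis

For $z=(\alpha,h)$, the excess risk of merging $S$ is
$$e(S,z)=\mathcal L_\alpha(g_{S,\alpha})-\mathcal L_\alpha(h).$$
Throughout, let $\Gamma=2N\Lambda R^2$.

**Theorem 1.** *Under Assumption 1, for all sources, all $n\ge0$ and $R\ge1$, and all exchangeable tasks $z_0,\dots,z_n$,*
$$\big|\mathbb E\,e(\{z_1,\dots,z_n\},z_0)\big|\le\frac{\Gamma}{n+1}+2^{-R}.$$

The proof is in Appendix A. For $n\ge2N\Lambda$, the choice $R=\lceil\log_2(n/(N\Lambda))\rceil$ gives the rate $O\big(\frac{N\Lambda}n\log^2\frac n{N\Lambda}\big)$. The bound involves neither the number of model parameters nor a condition number. Since Algorithm 1 never sees the sources, the same predictor satisfies the bound for every choice of them.

## 3 Multiple Target Domains: How Many ERM Solves Are Needed?

### 3.1 Offline Setting: Matching Retraining Target by Target

Theorem 1 controls a signed average. If the trained models are Bayes optimal, then $e\ge0$ and no cancellation is possible. In general, merging could beat retraining on some targets and lose on others. We rule this out by choosing a sub-library for each target.

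Let $\epsilon=2^{-k}$ for an integer $k\ge1$, and let $R=k+2$. Draw $v=32(2n+k+2)/\epsilon^2$ validation points from each source, independently of the tasks. For $z=(\alpha,h)\notin S$, let $\hat e(S,z)$ be the $\alpha$-weighted validation loss of $g_{S,\alpha}$ minus that of $h$. We run Algorithm 1 with fresh randomness at each validation point, and store each value of $\hat e$ when it is first computed.

Given a list $\mathcal S$ of sub-libraries, the target uses the $\hat S\in\mathcal S$ with the smallest validation loss. This minimizes $\hat e(S,z_0)$ and does not require $h_0$.

Taking all sub-libraries works, but takes exponential time. Algorithm 2 builds a much shorter list. For a parameter $q\in(0,1/2]$, put
$$H=\frac{16\ln^2(192/\epsilon)}{\ln(1/q)},\qquad J=\Big\lceil\frac{768\,e^{24H}}{\epsilon}\Big\rceil,\qquad w=\Big\lceil\frac{32\,\Gamma k}{q\epsilon}\Big\rceil .$$

> **Algorithm 2: Candidate sub-libraries**
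>
> Set $\mathcal S=\{\emptyset\}$ and split the library into $12k$ blocks of size $w$. For each block $W$ in turn:
>
> 1. For each $\tau\in\{2^{-1},\dots,2^{-k}\}$, compute $B^\tau=\{z\in W:\min_{S\in\mathcal S}\hat e(S,z)>2\tau\}$.
> 2. For each such $\tau$, run $\mathrm{Thin}(B^\tau,\tau)$ independently $J$ times, and add all recorded sets to $\mathcal S$.
>
> **Subroutine $\mathrm{Thin}(B,\tau)$.** Let $B_0=B$ and $\delta=\tau/192$. For $t=0,\dots,24/\tau-1$:
>
> - Record an independent $q$-sample of $B_t$.
> - Independently for each $z\in B_t$, draw a $q$-sample $S$ of $B_t\setminus z$ and delete $z$ with probability $\delta+\frac14\mathbb I\{\hat e(S,z)\le2\tau\}$. The survivors form $B_{t+1}$.

**Theorem 2.** *Let Assumption 1 hold and let the tasks be exchangeable.*

*(a) If $n\ge\Gamma/\epsilon$ and $\mathcal S$ contains all sub-libraries, then $\mathbb E\,e(\hat S,z_0)_+\le3\epsilon$. Thus $O\big(\frac{N\Lambda}\epsilon\log^2\frac1\epsilon\big)$ models suffice.*

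*(b) If $\mathcal S$ is produced by Algorithm 2, then $\mathbb E\,e(\hat S,z_0)_+\le7\epsilon$. The number of models is*
$$n=12kw=O\Big(\frac{N\Lambda}{q\epsilon}\log^4\frac1\epsilon\Big).$$
*The number of model evaluations, quadratic programs and other operations is at most*
$$\mathrm{poly}(n,|\mathcal A|,D)\cdot\exp\Big(O\Big(\frac{\log^2(1/\epsilon)}{\log(1/q)}\Big)\Big).$$

The proof is in Appendix B. Taking $q=1/2$ gives quasi-polynomial time. Taking $q=\min\{1/2,\epsilon^c\}$ gives polynomial time for each fixed $c>0$. By Markov's inequality, the excess risk is at most $7\epsilon/\beta$ with probability at least $1-\beta$.

**Optimality of the rate.** Consider any procedure that draws a bounded number of labeled samples, receives members of an unknown class $\mathcal H$ from an oracle, and then outputs an arbitrary randomized predictor for each target. Its queries may be adaptive. The oracle may solve any optimization problem over $\mathcal H$, and it reveals the whole function that it returns.

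**Theorem 3.** *Let $\nu=\lfloor N/3\rfloor\ge1$, let $1\le K\le e^{\nu/8}$ be an integer, and let $M=\nu K$. For every bound on the sample size, there is a family of binary classification problems with $N$ sources and $M$ known target mixtures with the following property. Every procedure that receives at most $M/2$ members of $\mathcal H$ has, on some problem in the family,*
$$\mathbb E\,\frac1M\sum_{i=1}^M\Big(\mathcal L_{\alpha_i}(g_i)-\min_{h\in\mathcal H}\mathcal L_{\alpha_i}(h)\Big)\ge\frac1{21K}=\frac{\nu}{21M}.$$

The proof is in Appendix C. It follows that the rates in Theorems 1 and 2(a) are optimal up to the squared logarithm for $2N\le n\le e^{c_0N}$, where $c_0>0$ is an absolute constant.

**Efficiency of prediction.** Given $M$ targets, train a uniformly random subset and predict the rest. By Theorem 2, $\min\{M,\widetilde O(N\Lambda/\epsilon)\}$ solves give average positive excess risk at most $\epsilon$. Conversely, take $K=\lfloor1/(22\epsilon)\rfloor$ in Theorem 3, with $e^{-\nu/8}\le22\epsilon\le1$. This gives $M=\Theta(N/\epsilon)$ targets for which more than $M/2$ solves are needed. The transition is therefore at
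$$M=\widetilde\Theta(N/\epsilon).$$
Combining models is essential. If each target must reuse a single library model, then $e^{\Omega(N)}$ models can be necessary even at constant accuracy (Appendix C).

### 3.2 Online Setting: Label Efficient Model Prediction

Now an oblivious adversary fixes tasks $(\alpha_t,h_t)$ for $t\le T$. In round $t$ the learner sees $\alpha_t$ and outputs a predictor $g_t$. It then draws $Z_t\sim\mathrm{Bern}(p)$ and obtains $h_t$ only if $Z_t=1$. The regret is
$$\mathrm{Reg}_T=\sum_{t=1}^T\big(\mathcal L_{\alpha_t}(g_t)-\mathcal L_{\alpha_t}(h_t)\big).$$

Here $\mathcal Y$ is finite and Assumption 1 is not needed. At each input we run the Prod update [11] over source–label pairs. The weights $\alpha_t(j)$ serve as time-selection functions in the sense of [12].

> **Algorithm 3: Online merge at an input $x$**
>
> Set $\omega_0(j,y)=1$ for all $j,y$. For $t=1,\dots,T$:
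>
> 1. Predict $g_t(x)\in\arg\min_{a}\sum_{j,y}\alpha_t(j)\,\omega_{t-1}(j,y)\,\ell(a,y)$.
> 2. Set $\omega_t(j,y)=\omega_{t-1}(j,y)\big(1+\eta Z_t\rho_t(j,y)\big)$, where $\rho_t(j,y)=\alpha_t(j)\big(\ell(g_t(x),y)-\ell(h_t(x),y)\big)$.

**Theorem 4.** *Let $\eta=\min\big\{\frac12,\sqrt{N\ln(N|\mathcal Y|)/(pT)}\big\}$. For every loss with values in $[0,1]$, Algorithm 3 satisfies*
$$\mathbb E\,\mathrm{Reg}_T\le2\sqrt{NT\ln(N|\mathcal Y|)/p}.$$
*Conversely, let $N\ge4$ and $T\ge N/p$. Every rule with no access to the sources has $\mathbb E\,\mathrm{Reg}_T=\Omega(\sqrt{NT/p})$ for some binary classification sources and some sequence of tasks.*

The proof is in Appendix D. The models in this lower bound are arbitrary and need not be risk minimizers. With $n=pT$ trained models, the data-free rate is thus $\widetilde\Theta(\sqrt{N/n})$ for adversarial tasks, against $\widetilde O(N/n)$ for exchangeable ones.

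## 4 Discussion and Conclusions

We determined, up to logarithmic factors, how many trained models are needed to match retraining on mixtures of $N$ sources. The answer relies on linearity of the risk in the mixture weights and on no regularity of the solution map. Several questions remain.

**Form of the predictor.** Our results save training runs, but each prediction evaluates the selected library models. We do not predict a parameter vector, and our bounds are expectations over targets rather than uniform guarantees.

**Remaining gaps.** We do not know whether the logarithms in Theorem 1 are necessary, or whether Theorem 2 can be achieved with both $\widetilde O(N/\epsilon)$ models and polynomial time.

**General losses.** For an arbitrary bounded loss, our fast rate is linear in $|\mathcal Y|$, while our slow rate is logarithmic in it. Obtaining both benefits would matter for cross-entropy over large vocabularies.

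## A Proof of Theorem 1

### A.1 Proof Sketch

For the analysis, give the target its true label $a_0=h_0(x)$ and update that label by the same rule as the others. This does not affect the output. Each stage nearly preserves the correlations between the target's label and $\alpha_0$. Each stage also makes the label coincide with the guess with probability at least $1/2$, after which they stay equal. So the final guess, which is computable, inherits the correlations of the unknown label.

### A.2 Technical Lemmas

Fix $x$, and write $g_i^r,a_i^r$ for the values after stage $r$. Thus $a_0^0=h_0(x)$, and the output is $g_0^R$.

**Lemma 1 (Coalescence).** $\mathbb P(g_0^R\ne a_0^R\mid z_0,\dots,z_n)\le2^{-R}$.

*Proof.* Condition on the tasks and on all randomness before stage $r$. If $g_0^{r-1}=a_0^{r-1}$, the two calls to $F_r$ are identical, so $g_0^r=a_0^r$.

Otherwise, the two calls use the same weights and guesses, and hence the same map $\mathbf b$. The points that determine their cubes differ by the matrix
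$$\alpha_0\big(\phi(a_0^{r-1})-\phi(g_0^{r-1})\big)^\top,$$
whose absolute entries sum to at most 1. A uniformly shifted grid of spacing 2 separates two reals at distance $d$ with probability at most $d/2$. By a union bound over entries, the cubes agree with probability at least $1/2$. In that case the two programs (1) coincide, and the shared quantile $u_{0,r}$ gives $g_0^r=a_0^r$. Induction on $r$ finishes the proof. ∎

The next lemma uses leave-one-out symmetrization, as in [13].

**Lemma 2 (Moment preservation).**
$$\Big\|\mathbb E\big[\alpha_0\big(\phi(a_0^R)-\phi(a_0^0)\big)^\top\big]\Big\|_\infty\le\frac{2R^2}{n+1}.$$

*Proof.* Fix $r$ and let $I=\{0\}\cup I_r$. For $i\in I$, the triple $(\alpha_i,g_i^{r-1},a_i^{r-1})$ is a function of two groups of variables:

- its own variables $(z_i,u_{i,1},\dots,u_{i,r-1})$;
- the earlier shifts and the variables of the batches $I_1,\dots,I_{r-1}$.

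The function is the same for all $i\in I$. Permuting the first group of variables among the indices in $I$ preserves the joint law. So these $m+1$ triples are exchangeable. They are also independent of $\xi_r$.

Let $\pi$ solve (1) for these triples. Permuting the triples leaves $Q$ unchanged and, by uniqueness, permutes the components of $\pi$. Since $a_0^r$ is drawn from $\pi_0$,
$$\mathbb E\big[\alpha_0(\phi(a_0^r)-\phi(a_0^{r-1}))^\top\big]=\frac1{m+1}\,\mathbb E\sum_{i\in I}\alpha_i\big(\phi(\pi_i)-\phi(a_i^{r-1})\big)^\top .$$
The sum is the difference of two points of $Q$, so its entries are at most 2 in absolute value. Sum over $r$ and use $m+1\ge(n+1)/R$. ∎

### A.3 Proof of Theorem 1

By Fubini's theorem, the expected excess risk equals
$$\sum_{j=1}^N\mathbb E_{(x,y)\sim\mathcal D_j}\,\mathbb E\big[\alpha_0(j)\big(\ell(g_0^R,y)-\ell(a_0^0,y)\big)\big],$$
where the inner expectation is over the tasks and the algorithm at input $x$. For fixed $j,x,y$, Lemma 1 gives
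$$\big|\mathbb E[\alpha_0(j)(\ell(g_0^R,y)-\ell(a_0^R,y))]\big|\le2^{-R}\,\mathbb E\alpha_0(j).$$
Assumption 1 and Lemma 2 give
$$\big|\mathbb E[\alpha_0(j)(\ell(a_0^R,y)-\ell(a_0^0,y))]\big|\le\|\psi(y)\|_1\,\frac{2R^2}{n+1}\le\frac{2\Lambda R^2}{n+1}.$$
Add the two bounds, integrate, and sum over $j$ using $\sum_j\alpha_0(j)=1$. ∎

## B Proof of Theorem 2

### B.1 Proof Sketch

Theorem 1 applies to every subset of the tasks, and in particular to those that are badly served. This gives part (a). For part (b), we show that Thin finds good sub-libraries for many of its own participants. An entropy bound then shows that, for a typical participant, the process has a sufficient chance of doing so in that participant's absence.

### B.2 Technical Lemmas

By exchangeability, we may generate the experiment in the following order. First draw the pool $U$ of $n+1$ tasks. Then draw the whole table of values $\hat e(S,z)$, for $z\in U$ and $S\subseteq U\setminus z$. Finally, assign the roles $0,\dots,n$ by an independent uniform permutation.

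**Lemma 3.** *With probability at least $1-\epsilon$, every table entry satisfies $|\hat e-e|\le\epsilon/4$. On this event,*
$$\sum_{z\in B}\hat e(B\setminus z,z)\le\Gamma+\frac\epsilon2|B|\qquad\text{for all }B\subseteq U.\tag{2}$$

*Proof.* The table involves at most $(n+1)(2^n+1)\le2^{2n+1}$ validation losses. Given $U$, each is a sum of independent terms whose squared ranges total at most $1/v$. By Hoeffding's inequality, it deviates from its mean by more than $\epsilon/8$ with probability at most $2e^{-v\epsilon^2/32}$. A union bound proves the first claim.

Applying Theorem 1 to a uniformly random ordering of a fixed nonempty $B$ gives
$$\sum_{z\in B}e(B\setminus z,z)\le\Gamma+2^{-R}|B|.$$
Since $2^{-R}=\epsilon/4$, (2) follows. ∎

From now on, fix a pool and a table for which this event holds. Fix a level $\tau$ and let $\delta=\tau/192$. For $B'\subseteq U$ and $z\in U$, let $s(B',z)$ be the probability that a $q$-sample $S$ of $B'\setminus z$ satisfies $\hat e(S,z)\le2\tau$. The deletion probability in Thin is
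$$d(B',z)=\delta+s(B',z)/4\in[\delta,1/2].$$

The next proof uses the entropy method of [14].

**Lemma 4 (Total influence).** *For $z\in B'$,*
$$\sum_{i\in B'\setminus z}\mathrm{kl}\big(d(B',z)\,\|\,d(B'\setminus i,z)\big)\le H\,d(B',z).$$

*Proof.* Write $s,d$ for the values at $B'$, and $s_i,d_i$ for those at $B'\setminus i$. If $s=0$, then every $s_i=0$ and the claim is trivial.

Otherwise, let $q_i$ be the probability that $i\in S$ conditional on $\hat e(S,z)\le2\tau$. The conditional law of $S$ has relative entropy $\ln(1/s)$ from the original product law. Hence
$$\sum_i\mathrm{kl}(q_i\|q)\le\ln(1/s).$$
The refined Pinsker inequality [15] states that, for $q\le1/2$ and all $u\in[0,1]$,
$$\mathrm{kl}(u\|q)\ge\frac{\ln((1-q)/q)}{1-2q}\,(u-q)^2,$$
where the coefficient is 2 at $q=1/2$. This coefficient is at least $\ln(1/q)$, because $-\ln(1-q)\le2q\ln2\le2q\ln(1/q)$.

Bayes' rule gives $s_i=s(1-q_i)/(1-q)$, so $|d-d_i|\le s|q_i-q|/2$. Therefore
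$$\sum_i(d-d_i)^2\le\frac{s^2\ln(1/s)}{4\ln(1/q)}\le\frac{4d^2\ln(1/\delta)}{\ln(1/q)}.\tag{3}$$
For the last step, use $s\le4d$ if $s\ge\delta$, and use $s^2\ln(1/s)\le\delta^2\ln(1/\delta)$ if $s<\delta$.

Finally, we claim that
$$\mathrm{kl}(d\|d_i)\le4\ln(1/\delta)\,(d-d_i)^2/d.$$
If $d_i\ge d/2$, this follows from $\mathrm{kl}(d\|d_i)\le(d-d_i)^2/(d_i(1-d_i))$. If $d_i<d/2$, it follows from $\mathrm{kl}(d\|d_i)\le d\ln(1/\delta)$ and $(d-d_i)^2\ge d^2/4$. Combining the claim with (3) and $\delta\ge\epsilon/192$ proves the lemma. ∎

**Lemma 5 (Serving an absent task).** *Let $B\subseteq U$ with $|B|\ge n_\tau:=16\Gamma/(q\tau)$. For at least $|B|/6$ tasks $i\in B$, one run of $\mathrm{Thin}(B\setminus i,\tau)$ records a set $S$ with $\hat e(S,i)\le2\tau$ with probability at least $1/J$.*

*Proof.* Let $\mathsf P$ be the law of the trajectory $(B_t)_{t\le t_*}$ of $\mathrm{Thin}(B,\tau)$, where $t_*=24/\tau$.

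*Step 1: most tasks are deleted.* Let $B'\subseteq B$ with $|B'|\ge|B|/8$. Apply (2) to a $q$-sample of $B'$ and take expectations. With $S$ denoting a $q$-sample of $B'\setminus z$, this gives
$$\frac1{|B'|}\sum_{z\in B'}\mathbb E\,\hat e(S,z)\le\frac{\Gamma}{q|B'|}+\frac\epsilon2\le\tau .$$
Let $\bar s$ be the average of $s(B',z)$ over $z\in B'$. Since $\hat e\ge-1$, we have $2\tau(1-\bar s)-\bar s\le\tau$, and so $\bar s\ge\tau/2$.

Thus, while $|B_t|\ge|B|/8$, each round deletes at least a fraction $\tau/8$ of the survivors in expectation. It follows that
$$\mathbb E|B_{t_*}|\le|B|/8+(1-\tau/8)^{t_*}|B|\le|B|/4 .$$

*Step 2: many tasks can be served.* Let $E_i$ be the event that $s(B_t,i)\ge4\delta$ for some $t<t_*$. This event depends only on the sets $B_t\setminus i$. The probability that $i$ is deleted and $E_i$ fails is at most $2\delta t_*=1/4$. By Step 1, the average of $\mathsf P(E_i)$ over $i\in B$ is therefore at least $1/2$. Hence $\mathsf P(E_i)\ge1/4$ for at least a third of the tasks.

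*Step 3: removing one task.* Let $\mathsf P_i$ be the law of the chain in which each $z\in B_t$ is deleted independently with probability $d(B_t\setminus i,z)$. For $z=i$ this is the original probability. Under $\mathsf P_i$, the sets $B_t\setminus i$ evolve exactly as in $\mathrm{Thin}(B\setminus i,\tau)$. The chain rule and Lemma 4 give
$$\sum_{i\in B}\mathrm{KL}(\mathsf P\|\mathsf P_i)\le H\;\mathbb E_{\mathsf P}\sum_{t<t_*}\sum_{z\in B_t}d(B_t,z)\le H|B|.$$
The last inequality holds because the expectation is the expected number of deletions.

So at most a sixth of the tasks have $\mathrm{KL}(\mathsf P\|\mathsf P_i)>6H$. At least a sixth therefore have both $\mathrm{KL}(\mathsf P\|\mathsf P_i)\le6H$ and $\mathsf P(E_i)\ge1/4$. For these, data processing gives
$$\tfrac14\ln\frac1{\mathsf P_i(E_i)}-\ln2\le6H,\qquad\text{that is,}\qquad\mathsf P_i(E_i)\ge e^{-24H}/16 .$$
Given a trajectory in $E_i$, the set recorded at the first qualifying time satisfies $\hat e(S,i)\le2\tau$ with probability at least $4\delta$. The success probability is thus at least $\delta e^{-24H}/4\ge1/J$. ∎

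### B.3 Proof of Theorem 2

Let $X=\min_{S\in\mathcal S}\hat e(S,z_0)$. We bound $\mathbb EX_+$ for a fixed pool and table as in Lemma 3. By that lemma, $\mathbb E\,e(\hat S,z_0)_+$ exceeds any such uniform bound by at most $5\epsilon/4$.

**(a)** Let $B$ consist of the tasks $z\in U$ with $\min_{S\subseteq U\setminus z}\hat e(S,z)>0$. When $z\in B$ is the target, $B\setminus z$ is an available sub-library. Since $z_0$ is uniform on $U$, (2) gives
$$\mathbb EX_+\le\frac1{n+1}\sum_{z\in B}\hat e(B\setminus z,z)\le\frac{\Gamma}{n+1}+\frac\epsilon2\le\frac{3\epsilon}2 .$$
Adding $5\epsilon/4$ proves (a).

**(b)** Fix $\tau$, and call a task *unserved* if $\hat e(S,z)>2\tau$ for every $S$ in the current list. Let $p_l$ be the probability that $z_0$ is unserved after $l$ blocks.

Let $W$ be block $l$. Condition on the earlier blocks, on the list that they produced, and on the unordered set $W\cup\{z_0\}$. Let $B$ be the unserved part of this set. The target is uniform on the set, and if it equals $i\in B$, then the algorithm runs $\mathrm{Thin}(B\setminus i,\tau)$ $J$ times.

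If $|B|\ge n_\tau$, Lemma 5 shows that an unserved target becomes served with probability at least $\frac16(1-e^{-1})\ge\frac1{12}$. Whether or not $|B|\ge n_\tau$, the conditional probability that the target is unserved after this block is therefore at most
$$\frac{11}{12}\cdot\frac{|B|}{w+1}+\frac1{12}\cdot\frac{n_\tau}{w+1}.$$
Hence $p_l\le\frac{11}{12}p_{l-1}+\frac{n_\tau}{12w}$. After $12k$ blocks,
$$\mathbb P(X>2\tau)\le e^{-k}+\frac{n_\tau}w\le\epsilon+\frac{\epsilon}{2k\tau}.$$
Since $X\le1$, we have $X_+\le2\epsilon+\sum_\tau2\tau\,\mathbb I\{X>2\tau\}$, where the sum is over the $k$ dyadic levels. Thus $\mathbb EX_+\le5\epsilon$, and adding $5\epsilon/4$ gives the risk bound.

The list has $O(k^2J/\epsilon)$ members, and Algorithm 2 evaluates $O(nk^2J/\epsilon)$ table entries. Each entry needs $Nv$ runs of Algorithm 1. This gives the stated running time. ∎

## C Proof of Theorem 3

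**Construction.** A Hamming ball of radius $\nu/4$ contains at most a fraction $e^{-\nu/8}$ of $\{0,1\}^\nu$. Greedy selection therefore gives codewords $c_1,\dots,c_K\in\{0,1\}^\nu$ at pairwise distance at least $\nu/4$.

Let $\mathcal X=[K]\times[V]$ with $V$ large, and call $\{t\}\times[V]$ *cell $t$*. All sources have the uniform marginal on $\mathcal X$. Labels are $\pm1$, and $\ell$ is the 0–1 loss. Draw independent uniform signs $\sigma_j(x)$ for $j\in[\nu]$ and $x\in\mathcal X$. These signs index the family of problems. The sources are as follows:

- Source $j\in[\nu]$ has label $y=\sigma_j(x)$.
- Source $(l,b)\in[\nu]\times\{0,1\}$ has, on cell $t$, a uniformly random label if $c_t(l)=b$, and the label $-1$ otherwise.

Any remaining sources have the constant label $-1$.

For $(j,t)\in[\nu]\times[K]$, the target $\alpha_{j,t}$ puts weight $1/5$ on source $j$ and weight $4/(5\nu)$ on each source $(l,c_t(l))$. Under this mixture, $\mathbb E[y\mid x]=\sigma_j(x)/5$ on cell $t$. On every other cell,
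$$\mathbb E[y\mid x]\le\tfrac15-\tfrac45\cdot\tfrac14=0.$$

Let $h_{j,t}$ equal $\sigma_j$ on cell $t$ and $-1$ elsewhere, and put $\mathcal H=\{h_{j,t}\}$. Then $h_{j,t}$ is Bayes optimal for $\alpha_{j,t}$, and every randomized predictor $g$ satisfies
$$\mathcal L_{\alpha_{j,t}}(g)-\mathcal L_{\alpha_{j,t}}(h_{j,t})\ge\frac1{5K}\,\mathbb P\big(g(x)\ne\sigma_j(x)\mid x\in\text{cell }t\big).\tag{4}$$

**Analysis.** Draw the maximum allowed number of samples from each source in advance. Condition on these samples and on the procedure's random seed. The number of sampled inputs is bounded independently of $V$, and the signs at all other inputs remain independent and uniform.

For each sequence $\iota$ of at most $M/2$ indices, let $(g^\iota_{j,t})$ be the output when the oracle's answers are the hypotheses indexed by $\iota$. Define it to be constant if the procedure does not stop on these answers. If $(j,t)\notin\iota$, then $g^\iota_{j,t}$ is independent of the unsampled values of $\sigma_j$ on cell $t$.

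Fix $\gamma>0$. By Hoeffding's inequality, the probability in (4) for $g^\iota_{j,t}$ is at least $1/2-\gamma$, except on an event whose probability tends to zero as $V\to\infty$. The number of choices of $\iota$ and $(j,t)$ does not depend on $V$. So the bound holds for all of them simultaneously with probability tending to one. In particular, it holds for the sequence that the oracle actually returns, however that sequence is chosen.

At least half the targets lie outside this sequence, and the others have nonnegative excess risk. The expected average excess risk is therefore at least
$$(1-o(1))\,\frac{1/2-\gamma}{10K}.$$
For small $\gamma$ and large $V$, chosen independently of the procedure, this exceeds $1/(21K)$. Some fixed choice of signs attains at least the average. ∎

**Reusing a single model.** Let source $(l,b)$ instead be a point mass at input $l\in[\nu]$ with label $b$. Let target $t$ be uniform on the sources $(l,c_t(l))$, and let $\mathcal H=\{c_1,\dots,c_K\}$ with $K=\lfloor e^{\nu/8}\rfloor$. On target $t$, the model $c_t$ has risk zero and every other member has risk at least $1/4$. Selection from a library therefore needs at least $K/2$ models to reach average excess risk $1/8$.

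## D Regret Analysis of Algorithm 3

**Upper bound.** If $\eta=1/2$, the claimed bound is at least $T$ and holds trivially. Assume $\eta<1/2$ and fix $x$.

The choice of $g_t(x)$ gives $\sum_{j,y}\omega_{t-1}(j,y)\rho_t(j,y)\le0$. The total weight therefore never increases, and $\omega_T(j,y)\le N|\mathcal Y|$. Using $\ln(1+u)\ge u-u^2$ for $u\ge-1/2$, together with $\rho_t(j,y)^2\le\alpha_t(j)$, we obtain
$$\sum_tZ_t\,\rho_t(j,y)\le\frac{\ln(N|\mathcal Y|)}\eta+\eta\sum_tZ_t\,\alpha_t(j)\qquad\text{for all }x,j,y .$$
Integrate over $(x,y)\sim\mathcal D_j$ and sum over $j$. Since $Z_t$ is independent of $g_t$, taking expectations gives
$$p\,\mathbb E\,\mathrm{Reg}_T\le\frac{N\ln(N|\mathcal Y|)}\eta+\eta pT .$$
Substituting $\eta$ proves the bound.

**Lower bound.** Use a single input, labels $\pm1$, and $G=\lfloor N/4\rfloor$ groups of four sources. The sources of group $i$ have label means $\pm\theta_i(1)$ and $\pm\theta_i(2)$, where the unit vector $\theta_i\in\mathbb R^2$ will be chosen last. The rule's behavior does not depend on these vectors.

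For each $u\in\mathbb R^2$ with $\|u\|_1=1$, there is a mixture of group $i$, depending only on $u$, whose label mean is $\langle u,\theta_i\rangle$. On this mixture, predicting $g$ when the trained model predicts $a$ has excess risk $(a-g)\langle u,\theta_i\rangle/2$.

Let $L=\max\{1,\lfloor1/(2p)\rfloor\}$, so that $1/(4p)\le L\le1/p$. Give each group $b=\lfloor T/(GL)\rfloor$ blocks of $L$ consecutive rounds. Fill any remaining rounds with a mixture of mean zero, which contributes no regret.

We build the sequence block by block, maintaining vectors $\Sigma_i\in\mathbb R^2$ that start at zero. In a block of group $i$, repeat one task, with $u\perp\Sigma_i$ and model $a\in\{\pm1\}$. Let
$$c(a)=\sum_{t\in\text{block}}(a-\mathbb Eg_t).$$
Before any given round of the block, its model has been revealed with probability at most $(L-1)p\le1/2$. Changing $a$ therefore changes each $\mathbb Eg_t$ by at most 1, and $c(1)-c(-1)\ge L$. Choose $a$ with $|c(a)|\ge L/2$, and add $c(a)u$ to $\Sigma_i$. By orthogonality and $\|u\|_2^2\ge1/2$, this increases $\|\Sigma_i\|_2^2$ by at least $L^2/8$.

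The construction uses only expectations, so the resulting sequence is fixed in advance. Finally, take $\theta_i=\Sigma_i/\|\Sigma_i\|_2$. Then
$$\mathbb E\,\mathrm{Reg}_T=\frac12\sum_{i=1}^G\|\Sigma_i\|_2\ge GL\sqrt{b/32}=\Omega\big(\sqrt{NT/p}\big).\qquad∎$$
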